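\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmq}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Sp}{\mathbb S_{++}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\cwu}{\overline{\operatorname{cw}}}
\newcommand{\cwl}{\underline{\operatorname{cw}}}
\newcommand{\au}{\overline\alpha}
\newcommand{\al}{\underline\alpha}

\title{The Power Method for Multi-homogeneous Mappings\\ with One Finite-dimensional Orthant Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
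We study order-preserving multi-homogeneous mappings whose homogeneity matrix $A$ is irreducible with spectral radius one. In this case the Perron-Frobenius theorem of Gautier, Tudisco and Hein gives convergence of the power method, without a rate, if all blocks are finite-dimensional orthants and the Jacobian at a positive eigenvector is primitive. We require only that one block is $\R^n_+$. The others may be any normal cones with nonempty interior in Banach spaces, and no eigenvector, derivative or compactness is assumed. If the iteration is damped in that one block, the accumulated logarithmic error of the upper Collatz-Wielandt bounds is equivalent to the largest logarithmic excess of the growth of the iterates over the powers of the spectral radius. The constants depend only on $n$, $A$ and the damping parameter. If a positive eigenvector exists, the damped iterates converge along a path whose length is at most such a constant times their initial distance to it. If moreover $A$ is primitive, the same length estimate holds without damping for steps of size $p=\operatorname{lcm}\{1,\ldots,\binom{n}{\lfloor n/2\rfloor}\}$, and this $p$ is optimal.
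\end{abstract}

\section{Introduction}
A multi-homogeneous mapping acts on a product of $d$ cones, and a nonnegative $d\times d$ matrix $A$ records how its blocks react when the blocks of the argument are rescaled. Gautier, Tudisco and Hein \cite{GTH} introduced these mappings and proved a Perron-Frobenius theorem for them on products of finite-dimensional orthants. Its final part, Theorem 7.1 \cite{GTH}, concerns the power method and the two monotone sequences of Collatz-Wielandt bounds which enclose the spectral radius. If $\rho(A)<1$, the method converges linearly. In the critical case $\rho(A)=1$, which includes the matrix eigenvalue problem, no rate is given, and convergence is proved when there is a positive eigenvector at which the Jacobian exists and is primitive.

Later work on the critical case has mostly dealt with $d=1$. Lins weakened the primitivity assumption \cite{Lins1} and proved linear rates for piecewise affine mappings and for analytic multiplicatively convex ones \cite{Lins2}. Gaubert and Stott \cite{GS} damped the iteration by a geometric mean. When a positive eigenvector exists, they deduced from the Baillon-Bruck theorem that the Collatz-Wielandt bounds have error $O(1/\sqrt k)$, an order which is sharp for averaged nonexpansive mappings in infinite dimension \cite{BC}. Linear rates hold for unichain games \cite{AGNT}, and bounds with error $O(1/k)$ can be produced by a different procedure \cite{AGKS}. Without damping, bounded orbits in polyhedral cones approach periodic orbits \cite{AGLN,LN}, and the sharp bound on the periods in $\R^n_{++}$ is due to Lemmens and Scheutzow \cite{LS}. Products of cones in Banach spaces are treated in \cite{GT} under a strict contraction assumption.

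We strengthen the critical case of Theorem 7.1 \cite{GTH} in two ways, assuming that $A$ is irreducible, as it is under the hypotheses of that theorem. First, we do not need a positive eigenvector, so the iterates may escape to the boundary of the cone. For every orbit of the damped method we determine the accumulated error of the upper Collatz-Wielandt bounds up to a constant factor. Second, we show that a single block controls the iteration. Only one cone has to be an orthant $\R^n_+$, only this block has to be damped, and the constants do not depend on the other cones, which may be curved or infinite-dimensional. The same block determines the optimal period of the undamped method when $A$ is primitive and a positive eigenvector exists. On a product of orthants, one may choose the smallest block. The constants produced by our proof are very large, and we make no claim about their optimal size or about the case $\rho(A)>1$.

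Section \ref{sec:set} fixes the setting. Section \ref{sec:length} contains the main tool, Theorem \ref{core}, which is a length estimate for one-sided distances that are approximately polyhedral. In Section \ref{sec:rad} we apply it to the spectral radius (Theorem \ref{radius}), and in Section \ref{sec:pos} to positive eigenvectors and periods (Theorem \ref{positive}). Each of these three sections opens with its result and a discussion, and the proofs follow.

\section{Setting, notation and first properties}\label{sec:set}
\subsection{Multi-homogeneous mappings with one orthant block}
Let $V_1=\R^n$ and $\K_1=\R^n_+$. For $i=2,\ldots,d$, let $\K_i$ be a closed convex cone with nonempty interior in a real Banach space $V_i\neq\{0\}$. We assume that all norms are monotone, that is, $0\le x_i\le y_i$ implies $\|x_i\|\le\|y_i\|$. Every normal cone admits an equivalent norm of this kind. Let $\K_{++}$ be the product of the interiors of $\K_1,\ldots,\K_d$, ordered blockwise, and let $\Sp$ be the set of $x\in\K_{++}$ with $\|x_i\|=1$ for all $i$. For $\alpha\in\R^d_{++}$, write $\alpha\otimes x=(\alpha_1x_1,\ldots,\alpha_dx_d)$ and $\alpha^A=\exp(A\ln\alpha)$. Functions of real vectors are taken entrywise, and $\circ$ is the entrywise product.

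\begin{ass}\label{ass}
The mapping $F\colon\K_{++}\to\K_{++}$ is order-preserving and satisfies $F(\alpha\otimes x)=\alpha^A\otimes F(x)$ for all $\alpha$ and $x$, where $A$ is nonnegative and irreducible with $\rho(A)=1$.
\end{ass}

This assumption is in force throughout. Let $b\in\R^d_{++}$ satisfy $A^\top b=b$ and $\sum_ib_i=1$. By the \emph{orthant case} we mean the setting of \cite{GTH}, in which $\K_i=\R^{n_i}_+$ for all $i$ and $F$ is continuous up to the boundary. There the blocks can be ordered so that $n=\min_in_i$.

\begin{ex}\label{tensor}
Let $T$ be a nonnegative $n\times n_2\times n_3$ tensor without zero slices. Its nonnegative $\ell^3$-singular vectors are the normalized eigenvectors of
\[
F(x)=\big(T(\cdot,x_2,x_3)^{1/2},\,T(x_1,\cdot,x_3)^{1/2},\,T(x_1,x_2,\cdot)^{1/2}\big).
\]
Here $A$ has zero diagonal and all other entries equal to $1/2$, so it is primitive with $\rho(A)=1$. The constants in Theorems \ref{radius} and \ref{positive} are independent of $T$, $n_2$ and $n_3$.
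\end{ex}

\subsection{Notation}
For $x,y\in\K_{++}$, define $L(x/y)\in\R^d$ by $L_i(x/y)=\ln\min\{t>0: x_i\le ty_i\}$. Then $L(x/x)=0$, and the definitions give
\begin{equation}\label{basic}
\begin{gathered}
L(x/z)\le L(x/y)+L(y/z),\qquad L(F(x)/F(y))\le A\,L(x/y),\\
L\big((\alpha\otimes x)/(\beta\otimes y)\big)=L(x/y)+\ln\alpha-\ln\beta .
\end{gathered}
\end{equation}
The weighted Hilbert metric is $\mu_b(x,y)=\ps{b}{L(x/y)+L(y/x)}$. Thompson's metric $\max\{L_i(x/y),L_i(y/x)\}$ is complete on the interior of $\K_i$, and convergence in it implies convergence in norm \cite{Th}. Since $L\ge0$ on $\Sp\times\Sp$, the space $(\Sp,\mu_b)$ is complete as well. The Collatz-Wielandt numbers and the spectral radius are
\[
\cwu(F,x)=e^{\ps{b}{L(F(x)/x)}},\qquad \cwl(F,x)=e^{-\ps{b}{L(x/F(x))}},\qquad r=\inf_{x\in\K_{++}}\cwu(F,x).
\]
In the orthant case, $r$ is the spectral radius $r_b(F)$ of \cite{GTH}, by Theorem 6.1 of that paper. A positive eigenvector is a point $u\in\K_{++}$ with $F(u)=\lambda\otimes u$ for some $\lambda\in\R^d_{++}$.

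Fix $\theta\in(0,1]$, where \emph{$\theta=1$ is allowed only if $A$ is primitive}, and let
\[
G(x)=\big(x_1^{1-\theta}\circ F_1(x)^\theta,\,F_2(x),\ldots,F_d(x)\big).
\]
The power method starts at $x^0\in\Sp$ and sets
\[
x^{k+1}_i=\frac{G_i(x^k)}{\|G_i(x^k)\|},\qquad \au_k=\cwu(F,x^k),\qquad \al_k=\cwl(F,x^k).
\]
For $\theta=1$ this is the method of \cite{GTH}. For $\theta<1$ the damping of \cite{GS} is applied to the first block.

The mapping $G$ is order-preserving, and its homogeneity matrix
\[
B=I+\operatorname{diag}(\theta,1,\ldots,1)(A-I)
\]
is primitive. Thus \eqref{basic} also holds for $G$ and $B$. The vector $a=(b_1/\theta,b_2,\ldots,b_d)$ satisfies $B^\top a=a$. Let $c\in\R^d_{++}$ satisfy $Ac=Bc=c$ and $\ps ac=1$. We have $\mu_b\le\mu_a\le\mu_b/\theta$ and
\begin{equation}\label{cwG}
\ps{a}{L(G(x)/x)}=\ln\cwu(F,x),\qquad \ps{a}{L(x/G(x))}=-\ln\cwl(F,x).
\end{equation}
Finally, we measure the excess growth of the orbit by
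\[
\Delta_K=\max_{1\le t\le K}\Big(\ps{a}{L(G^t(x^0)/x^0)}-t\ln r\Big).
\]

\subsection{Preliminary results}
Two rescalings will be used repeatedly. Replacing $x$ by $\alpha\otimes x$ does not change $\ps{a}{L(G^t(x)/G^s(x))}$. Replacing $F$ by $\lambda\otimes F$ adds $(t-s)\ps{b}{\ln\lambda}$ to this quantity and multiplies $r$ by $e^{\ps{b}{\ln\lambda}}$. It therefore does not change $x^k$, $\au_k/r$, $\al_k/r$ or $\Delta_K$. Note also that $\au_k$ is nonincreasing and $\al_k$ is nondecreasing, by \eqref{basic} and \eqref{cwG}.

\begin{lem}\label{growth}
For all $x,y\in\K_{++}$ and $t\ge1$, we have $0<\cwl(F,x)\le r$ and
\begin{equation}\label{sandwich}
t\ln r\ \le\ \ps{a}{L(G^t(x)/x)}\ \le\ \mu_a(x,y)+t\ln\cwu(F,y).
\end{equation}
In particular, $0\le\Delta_K\le\mu_a(x^0,y)+K\ln(\cwu(F,y)/r)$, and $\Delta_K=o(K)$.
\end{lem}
\begin{proof}
For the upper bound, apply \eqref{basic} and \eqref{cwG} to
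\[
L(G^t(x)/x)\le L(G^t(x)/G^t(y))+\sum_{s<t}L(G^{s+1}(y)/G^s(y))+L(y/x).
\]
Similarly, $\ps{a}{L(G^t(x)/x)}\ge-\ps{a}{L(x/G^t(x))}\ge t\ln\cwl(F,x)$. Letting $t\to\infty$ gives $\cwl(F,x)\le r$.

For the lower bound we adapt the device, familiar for $d=1$, of taking a minimum along an orbit. Rescale $F$ so that $\ps{a}{L(G^t(x)/x)}=0$. We must show that $r\le1$. The range of $B^t-I$ is $a^\perp$, so we can rescale $x$ to get $L(G^t(x)/x)=0$. Put $y^s=G^s(x)$, so that $y^t\le y^0$, and let $v_1=\min_{0\le s<t}y^s_1\in\R^n_{++}$.

Suppose that $d\ge2$, and let $B'$ be $B$ without its first row and column. Then $\rho(B')<1$. Hence $(G_2,\ldots,G_d)(v_1,\cdot)$ is a strict contraction for a suitable weighted sum of Thompson metrics, and it has a fixed point $(v_2,\ldots,v_d)$. The vectors $m_s=(L_i(v/y^s))_{i\ge2}$ satisfy $m_{s+1}\le B'm_s$ for $s<t$, and $m_0\le m_t$. Thus $m_0\le (B')^{jt}m_0\to0$ as $j\to\infty$, and so $m_s\le0$ for all $s<t$.

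For every $d$, we have now found $v$ with $v\le y^s$ for $0\le s<t$ and $G_i(v)=v_i$ for $i\ge2$. Then $G_1(v)\le\min_{1\le s\le t}y_1^s\le v_1$. Hence $G(v)\le v$, and $r\le\cwu(F,v)\le1$.
\end{proof}

\section{Length principle for one-sided distances}\label{sec:length}
The following definition isolates the properties of an orbit which we shall use.

\begin{defi}
Let $n,\ell$ be positive integers. A real function $\delta$ on the pairs of integers $0\le s\le t$ is \emph{$(n,\ell)$-admissible} if there are $z_0,z_1,\ldots\in\R^n$ such that, with $\zeta(s,t)=\max_j(z_t-z_s)_j$, the following hold for all $s\le t\le t'$:
\begin{enumerate}
\item[(A1)] $\delta(s,s)=0$ and $\delta(s,t')\le\delta(s,t)+\delta(t,t')$;
\item[(A2)] $0\le\delta(s+1,t+1)\le\delta(s,t)$;
\item[(A3)] $0\le\delta(s,t)-\zeta(s,t)\le\ell\big(\delta(s,t)-\delta(s+\ell,t+\ell)\big)$.
\end{enumerate}
We write $D_K=\max_{t\le K}\delta(0,t)$.
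\end{defi}

Condition (A3) says that $n$ coordinates determine the distance between two times, unless that distance is about to decrease. Nothing is assumed about distances backward in time, so some coordinates of $z_t$ may tend to $-\infty$ at any speed. For the rest of the paper, let
\[
q=(n^n+1)!\,.
\]

\begin{thm}\label{core}
There is $C=C(n,\ell)$ such that every $(n,\ell)$-admissible $\delta$ satisfies
\[
\sum_{k=0}^{K-1}\delta(k,k+q)\le C\,D_K\qquad\forall K\ge1.
\]
\end{thm}

In Subsection \ref{ss:add} we show that little length is lost when short steps are merged into longer ones. In Subsection \ref{ss:sep} we bound the length of the long steps and then prove the theorem.

We record some elementary facts. The function $h\mapsto\delta(0,h)$ is subadditive, so $D_{mK}\le mD_K$ for integers $m\ge1$. Also $\delta(s,s+h)\le h\,\delta(s,s+1)$. For $k\ge0$ and $m\ge1$, the subsampled function $(s,t)\mapsto\delta(k+ms,k+mt)$ is again $(n,\ell)$-admissible, by (A2). If $w\ge0$ is nonincreasing and the positive integers $T_0,\ldots,T_J$ satisfy $T_{j+1}\ge2T_j$, then
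\begin{equation}\label{condense}
\sum_{j=0}^JT_jw(T_j)\le2\sum_{k<T_J}w(k).
\end{equation}
Finally, we use a classical fact of Erd\H os-Szekeres type.
\begin{enumerate}
\item[(ES)] If the pairs of a linearly ordered set with more than $h^n$ elements are coloured with $n$ colours, then some increasing path with $h$ edges has a single colour.
\end{enumerate}
Indeed, label each element by the lengths of the longest increasing paths of each colour that end there. Distinct elements have distinct labels, so not all labels lie in $\{0,\ldots,h-1\}^n$.

\subsection{Almost additive steps}\label{ss:add}
Shifting an additive chain and applying the pigeonhole principle is a method known from the study of periods of sup-norm nonexpansive mappings, see \cite{BW,LS} and Chapter 4 of \cite{LN}. The next lemma uses it with errors and without periodicity.

\begin{lem}\label{straight}
There are positive integers $C_1,W$, depending only on $n$ and $\ell$, such that every $(n,\ell)$-admissible $\delta$ satisfies
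\[
q\,\delta(0,q)-\delta(0,q^2)\le C_1\sum_{h=1}^W\big(\delta(0,h)-\delta(W,W+h)\big).
\]
\end{lem}
\begin{proof}
Let $S=n^n$, $\nu=Sq^2$, $W=(\nu+1)S+\ell$ and $f(h)=\delta(0,h)$. Let $\eta$ be $1+\ell$ times the sum in the statement. By (A2) and (A3),
\begin{equation}\label{window}
f(h)-\eta\le\zeta(s,s+h)\le f(h)\qquad\forall\, 0\le s\le S,\ 0\le h\le W.
\end{equation}
Colour each pair $s<t$ by a coordinate attaining $\zeta(s,t)$. By (ES), there is a path $0\le g_0<\cdots<g_n\le S$ of one colour, and $\zeta$ is additive along it. Let $g=g_n-g_0$ and $\Sigma=\{g_j-g_i:i<j\}$. Splitting the path at $g_i$ and $g_j$, and using \eqref{window} and the subadditivity of $f$, we obtain
\begin{equation}\label{between}
f(\sigma)+f(g-\sigma)\le f(g)+3\eta\qquad\forall\sigma\in\Sigma.
\end{equation}
Let $g\le h\le W-S$. Two of the $n+1$ pairs $(g_i,g_i+h)$ have the same colour, say those with indices $i<j$. Evaluating at that coordinate gives
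\[
\zeta(g_i,g_i+h)+\zeta(g_j,g_j+h)\le\zeta(g_i,g_j+h)+\zeta(g_j,g_i+h).
\]
Hence $\sigma=g_j-g_i\in\Sigma$ satisfies
\begin{equation}\label{convex}
2f(h)\le f(h+\sigma)+f(h-\sigma)+2\eta.
\end{equation}
Put $h_0=g$ and $h_{k+1}=h_k+\sigma_{k+1}$ for $k<\nu$, where $\sigma_{k+1}$ is given by \eqref{convex} with $h=h_k$. Define
\[
E_k=f(g)+f(\sigma_1)+\cdots+f(\sigma_k)-f(h_k).
\]
For $\sigma=\sigma_{k+1}$, subadditivity and \eqref{between} give
\[
f(h_k-\sigma)\le f(g-\sigma)+\sum_{i\le k}f(\sigma_i)\le f(h_k)+E_k-f(\sigma)+3\eta.
\]
With \eqref{convex}, this yields $f(h_{k+1})\ge f(h_k)+f(\sigma)-E_k-5\eta$, that is, $E_{k+1}\le2E_k+5\eta$. Since $E_0=0$, we get $E_\nu\le5\cdot2^\nu\eta$.

Some $\sigma\le S$ occurs at least $q^2$ times among $\sigma_1,\ldots,\sigma_\nu$, and it divides $q$. Group $q^2/\sigma$ of these occurrences together and apply subadditivity to $f(h_\nu)$. This gives $(q^2/\sigma)f(\sigma)-f(q^2)\le E_\nu$. As $qf(q)\le(q^2/\sigma)f(\sigma)$, the lemma holds with $C_1=5\cdot2^\nu(1+\ell)$.
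\end{proof}

\subsection{Widely separated times}\label{ss:sep}
Bounded self-contracted curves in finite-dimensional normed spaces have finite length \cite{ST}. We need a one-sided version of this fact. The geometrically weighted potential in its proof follows an idea of Zolotov, see Lemma 11 \cite{Z}. In the symmetric case, the distance between the endpoints of a piece of the curve controls its diameter. Here this fails, and the first comparison in the proof takes its place.

\begin{lem}\label{selfc}
Let $\chi_0,\ldots,\chi_N\in\R^n$ and $\omega(s,t)=\max_j(\chi_t-\chi_s)_j$. Suppose that $s\mapsto\omega(s,t)$ is nonincreasing on $\{0,\ldots,t\}$ for each $t$. Then, with $C_0$ depending only on $n$,
\[
\sum_{k=1}^N\omega(k-1,k)\le C_0\max_{s\le t}\omega(s,t).
\]
\end{lem}
\begin{proof}
Note that $\omega(s,t)\ge\omega(t,t)=0$ for $s\le t$. Let $P=2^n+1$ and $\lambda=1/(3P^2)$. Let $\Phi(k)$ be the maximum of
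\[
\sum_{1\le i<j\le P}\lambda^j\omega(y_j,y_i)\qquad\text{over integers } N\ge y_1\ge\cdots\ge y_P\ge k.
\]
Fix $k\ge1$ and a maximizer $y$. Colour each pair of indices $i<j$ by a coordinate attaining $\omega(y_j,y_i)$. By (ES), there are $i<j<m$ with
\begin{equation}\label{triple}
\omega(y_m,y_i)=\omega(y_m,y_j)+\omega(y_j,y_i).
\end{equation}
Let $u=\omega(y_{j+1},y_j)$ and $U=\max\{\omega(s,t):k\le s\le t\le y_j\}$. By monotonicity, $U=\omega(k,t^*)$ for some $t^*\in[k,y_j]$.

We compare $y$ with three tuples which keep $y_1,\ldots,y_{j-1}$ and do not increase the other entries. Under such a change, no term involving an index smaller than $j$ decreases. There are at most $P^2$ other terms, and before the change each of them is at most $U$ times its weight.

First, replace $(y_j,\ldots,y_P)$ by $(t^*,k,\ldots,k)$. The term with indices $j,j+1$ gains $\lambda^{j+1}(U-u)$, and the others lose at most $P^2\lambda^{j+2}U$ in total. By maximality, $u\ge2U/3$.

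Second, replace $(y_j,\ldots,y_P)$ by $(k,\ldots,k)$. By \eqref{triple} and monotonicity, the term with indices $i,j$ gains at least $\lambda^ju$. The others lose at most $P^2\lambda^{j+1}U$. Hence $u\le U/3$, and therefore $U=0$.

Third, replace $(y_j,\ldots,y_P)$ by $(k,\ldots,k,k-1)$. Since $U=0$, no term decreases, and since $j\le P-1$, we get
\[
\Phi(k-1)\ge\Phi(k)+\lambda^P\omega(k-1,k).
\]
Summing over $k$ proves the claim with $C_0=P^2\lambda^{-P}$.
\end{proof}

Along well-chosen times of geometric growth, an admissible function nearly satisfies the hypothesis of Lemma \ref{selfc}. This leads to the following estimate.

\begin{lem}\label{long}
For every $\varepsilon>0$ there is $C_2=C_2(n,\ell,\varepsilon)$ such that, for every $(n,\ell)$-admissible $\delta$ and every $J\ge0$,
\[
\sum_{j=0}^J\delta(q^j,2q^j)\le C_2D_{2q^J}+\varepsilon\sum_{s<3q^J}\delta(s,s+1).
\]
\end{lem}
\begin{proof}
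Write $w(s)=\delta(s,s+1)$, $\Lambda=\sum_{s<3q^J}w(s)$ and $D=D_{2q^J}$. Let $\eta=\min\{1/2,\varepsilon/4\}$, and choose $m$ so large that $R=q^m$ satisfies
\[
R\ge\max\{6,2\ell\}\qquad\text{and}\qquad \frac{9mC_0\ell^2}{\eta R}\le\frac\varepsilon2.
\]
The terms with $j<2m$ contribute at most $2mD$. We split the others according to $j$ modulo $m$. Fix $j_0\in\{m,\ldots,2m-1\}$ with $j_0+m\le J$, and let $H_i=q^{j_0}R^i$, $i=0,\ldots,N$, be the numbers of this form not exceeding $q^J$. We shall bound $\sum_{i=1}^N\delta(H_i,2H_i)$.

Put $t_0=h_0=H_0$ and $t_i=t_{i-1}+h_i$, where the integers $h_i\in((1-\eta)H_i,H_i]$ are chosen below. For any choice,
\[
\ell\le H_i/2\le h_i\le t_i\le2H_i,
\]
and $t_{i-1}\le H_i$ for $i\ge1$. Thus (A1) and (A2) give
\begin{equation}\label{compare}
\delta(H_i,2H_i)\le\delta(t_{i-1},t_i)+\eta H_iw(H_i)\qquad\forall i\ge1.
\end{equation}

\emph{Choice of the times.} For $s\ge t_i$, let $\beta_i(s)=[\delta(t_i,s)-\delta(t_i,s+1)]_+$. The function $s\mapsto\delta(t_i,s)$ starts at zero, stays nonnegative and has increments at most $w(s)$. Hence
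\[
\sum_{t_i\le s<T}\beta_i(s)\le\sum_{t_i\le s<T}w(s)\qquad\forall T\ge t_i.
\]
For $i<k$, set $E_{ik}=\sum_{t_k\le s<t_k+h_i}\beta_i(s)$. Given $t_0,\ldots,t_{k-1}$, there are at least $\eta H_k$ choices for $h_k$. Each $s$ belongs to $[t_k,t_k+h_i)$ for at most $h_i$ of them, and $t_k+h_i\le3H_k$. By averaging, we can choose $h_k$ so that
\[
\sum_{i<k}E_{ik}\le\frac1\eta\sum_{i<k}R^{i-k}\sum_{H_i/2\le s<3H_k}w(s).
\]
For fixed $s\ge1$ and $e=k-i$, the condition $H_i/2\le s<3H_k$ confines $H_i$ to $(s/(3R^e),2s]$. Since $R\ge6$, this leaves at most $e+1$ values of $i$. Therefore
\begin{equation}\label{errors}
\sum_{0\le i<k\le N}E_{ik}\le\frac\Lambda\eta\sum_{e\ge1}(e+1)R^{-e}\le\frac{3\Lambda}{\eta R}.
\end{equation}

\emph{Removal of the errors.} For $i<k$ and $0\le h\le h_i$, we have $\delta(t_i,t_k)\le\delta(t_i,t_k+h)+E_{ik}$. Taking $h=h_i$ and using (A2) gives
\begin{equation}\label{almost1}
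\delta(t_i,t_k)\le\delta(t_{i-1},t_k)+E_{ik}\qquad\forall\,1\le i<k.
\end{equation}
Taking $h=\ell$ gives $\delta(t_i,t_k)\le\ell w(t_i)+\delta(t_i+\ell,t_k+\ell)+E_{ik}$, so that, by (A3),
\begin{equation}\label{almost2}
\delta(t_i,t_k)\le\zeta(t_i,t_k)+\ell^2w(t_i)+\ell E_{ik}\qquad\forall\,0\le i<k.
\end{equation}
Define $\chi_i=z_{t_i}+(\gamma_1+\cdots+\gamma_i)\one$, where
\[
\gamma_i=\ell^2w(t_{i-1})+\ell\sum_{k\ge i}E_{i-1,k}+\sum_{k>i}E_{ik}.
\]
By \eqref{almost1} and \eqref{almost2}, for $1\le i\le k$ we have
\[
\zeta(t_{i-1},t_k)+\gamma_i\ge\max\{\delta(t_{i-1},t_k),\,\delta(t_i,t_k)\}\ge\zeta(t_i,t_k).
\]
Thus $\chi$ satisfies the hypothesis of Lemma \ref{selfc}, with $\omega(i-1,i)\ge\delta(t_{i-1},t_i)$ and $\omega(i,k)\le D+\sum_j\gamma_j$ for $i\le k$. Since $w(t_i)\le\Lambda/t_i\le2\Lambda R^{-i-1}$, we have $\sum_iw(t_i)\le3\Lambda/R$. Together with \eqref{errors}, this gives $\sum_j\gamma_j\le9\ell^2\Lambda/(\eta R)$. Hence
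\[
\sum_{i=1}^N\delta(t_{i-1},t_i)\le C_0D+\frac{\varepsilon\Lambda}{2m}.
\]
Insert this in \eqref{compare} and sum over $j_0$. By \eqref{condense}, the last terms of \eqref{compare} add up to at most $2\eta\Lambda\le\varepsilon\Lambda/2$. The lemma follows with $C_2=m(2+C_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Let $\delta'(s,t)=\delta(qs,qt)$, $w_j(k)=q^{-j}\delta'(k,k+q^j)$ and $w=w_0$. Each $w_j$ is nonincreasing. Apply Lemma \ref{straight} to $\delta$ subsampled with offset $qk$ and step $q^j$. With the nonincreasing functions $g_h(k)=\delta(qk,qk+hq^j)$, and using (A2) to enlarge the shift, we obtain
\[
q^{j+1}\big(w_j(k)-w_{j+1}(k)\big)\le C_1\sum_{h=1}^W\big(g_h(k)-g_h(k+Wq^j)\big).
\]
The right-hand side telescopes in $k$. Moreover, $g_h(k)\le h\delta(0,1)$ if $j=0$, and $g_h(k)\le hq^{j-1}w(k)$ if $j\ge1$. So, for all $T\le T'$,
\begin{equation}\label{loss}
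\sum_{T\le k<T'}\big(w_j(k)-w_{j+1}(k)\big)\le
\begin{cases}C_1W^3\,\delta(0,1)&\text{if }j=0,\\ C_1W^3q^jw(T)&\text{if }j\ge1.\end{cases}
\end{equation}
Choose $J$ with $q^J\le K<q^{J+1}$. Put $M=4C_1W^3$, $T_j=Mq^j$ and $\Lambda=\sum_{k<T_{J+1}}w(k)$. For $T_j\le k<T_{j+1}$, write $w(k)=w_j(k)+\sum_{i<j}(w_i(k)-w_{i+1}(k))$. Then \eqref{loss} gives
\[
\Lambda\le Mw(0)+C_1W^3\delta(0,1)+\sum_{j=0}^JT_{j+1}w_j(T_j)+\frac1{4q}\sum_{i=1}^{J-1}T_{i+1}w(T_{i+1}).
\]
The last term is at most $\Lambda/4$, by \eqref{condense}. Furthermore, $T_{j+1}w_j(T_j)\le Mq\,\delta'(q^j,2q^j)$. Lemma \ref{long}, applied to $\delta'$ with $\varepsilon=1/(4Mq)$, bounds the sum of these terms by $MqC_2D_{2q^{J+1}}+\Lambda/4$. Since $w(0)\le qD_K$ and $D_{2q^{J+1}}\le2qD_K$, we conclude that $\Lambda\le C'(n,\ell)D_K$. Finally, $\delta(k,k+q)\le w(\lfloor k/q\rfloor)$, so $\sum_{k<K}\delta(k,k+q)\le q\Lambda$.
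\end{proof}

\section{Convergence to the spectral radius}\label{sec:rad}
The spectral radius can be estimated from a single step, by $\au_k$, or from the growth of the orbit, as in Gelfand's formula. Our main result shows that, for the damped method, the accumulated error of the first estimate is equivalent to the excess growth $\Delta_K$. No eigenvector is assumed to exist.

\begin{thm}\label{radius}
Let $F$ satisfy Assumption \ref{ass}. There is a constant $C$, depending only on $n$, $A$ and $\theta$, such that the following hold for all $x^0\in\Sp$ and $K\ge1$.
\begin{enumerate}
\item[(1)] If $\theta<1$, then
\begin{equation}\label{main}
\Delta_K\ \le\ \sum_{k=0}^{K-1}\ln\frac{\au_k}{r}\ \le\ C\,\Delta_K.
\end{equation}
In particular, $\au_k$ decreases to $r$ and, for every $y\in\K_{++}$,
\[
0\le\ln\frac{\au_K}r\le C\Big(\frac{\mu_b(x^0,y)}{\theta K}+\ln\frac{\cwu(F,y)}r\Big).
\]
\item[(2)] If $\theta=1$ and $A$ is primitive, then $\cwu(F^q,x^k)$ decreases to $r^q$ and
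\[
\sum_{k=0}^{K-1}\ln\frac{\cwu(F^q,x^k)}{r^q}\le C\,\Delta_K.
\]
\end{enumerate}
\end{thm}

The first inequality in \eqref{main} shows that the second is sharp, up to the constant, for each individual orbit. Only upward growth enters $\Delta_K$, so $\Delta_K$ can stay bounded while $\mu_b(x^K,x^0)$ grows linearly, as it does for $F(s,t)=(s,t/2)$ on $\R^2_{++}$. By Lemma \ref{growth}, $\Delta_K$ is bounded whenever the infimum defining $r$ is attained.

In the orthant case, Theorem 4.1 \cite{GTH} provides a nonnegative eigenvector for the spectral radius. The first part of the next corollary gives a condition under which the iteration finds such a vector. The second part applies to Example \ref{tensor} without any irreducibility assumption on the tensor.

\begin{cor}\label{orth}
Consider the orthant case with $\theta<1$ and the $1$-norm in every block.
\begin{enumerate}
\item[(1)] We have $\sum_{k<K}\|x^{k+1}-x^k\|_1=O(1+\Delta_K)$. If $\Delta_K$ is bounded, then $\au_k-r=o(1/k)$, and $x^k$ converges to a nonnegative $v$ with $F(v)=\lambda\otimes v$ and $\prod_i\lambda_i^{b_i}=r$.
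\item[(2)] If $F$ is semialgebraic, then $\Delta_K=O(\ln K)$ and $\au_K-r=O(K^{-1}\ln K)$.
\end{enumerate}
Here the implied constants may depend on $F$, $\theta$ and $x^0$.
\end{cor}

Both results are proved at the end of the following subsection.

\subsection{Orbits and admissible distances}
Since $B^k$ converges to the positive matrix $ca^\top$, we can fix an integer $\ell=\ell(A,\theta)$ such that $\ell(B^\ell)_{ij}c_j\ge c_i$ for all $i,j$. For an unnormalized orbit $y^t=G^t(y^0)$, define
\begin{equation}\label{orbitdist}
\delta(s,t)=\max_i\frac{L_i(y^t/y^s)}{c_i}\qquad\forall s,t\ge0.
\end{equation}
For $s\le t$, put $\delta^+(s,t)=\delta(s,t)$ and $\delta^-(s,t)=\delta(t,s)$. The next lemma is the reason why one block suffices.

\begin{lem}\label{orbit}
For all $s,t\ge0$, we have $\delta(s+1,t+1)\le\delta(s,t)$ and
\begin{equation}\label{doeblin}
\delta(s,t)-\min_j\frac{L_j(y^t/y^s)}{c_j}\le\ell\big(\delta(s,t)-\delta(s+\ell,t+\ell)\big).
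\end{equation}
Let $h=1$ if $\theta<1$, and $h=q$ if $\theta=1$. For either sign, if $\delta^\pm$ is nonnegative, then
\[
\sum_{k<K}\delta^\pm(k,k+h)\le C(n,A,\theta)\max_{t\le K}\delta^\pm(0,t)\qquad\forall K\ge1.
\]
\end{lem}
\begin{proof}
Let $j$ attain the minimum in \eqref{doeblin}, and let $\sigma\ge0$ be the left-hand side. With $e_j$ the $j$-th unit vector, $L(y^t/y^s)\le\delta(s,t)c-\sigma c_je_j$. Applying $B$ gives the first claim. Applying $B^\ell$ gives $L(y^{t+\ell}/y^{s+\ell})\le(\delta(s,t)-\sigma/\ell)c$, which is \eqref{doeblin}.

If $\delta^\pm\ge0$, it follows that $\delta^\pm$ is $(n,\ell)$-admissible with $z_t=\pm c_1^{-1}\ln y_1^t$. Theorem \ref{core} settles the case $\theta=1$.

For $\theta<1$, we pass from step $q$ to step $1$ by a variant of Ishikawa's argument \cite{Ish}. Let $w_k=\delta^\pm(k,k+1)$ and $v_k=z_{k+1}-z_k$. By \eqref{basic} and $Ac=c$,
\[
\pm\big(\ln F_1(y^{s+1})-\ln F_1(y^s)\big)\le c_1w_s\one .
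\]
The definition of $G$ therefore gives $v_{s+1}\le(1-\theta)v_s+\theta w_s\one$. Fix $k$, and let $j$ be a coordinate at which $v_{k+q}$ is largest. By (A3),
\[
w_k-v_{k+q,j}\le w_k-w_{k+q}+\ell(w_{k+q}-w_{k+q+\ell})\le\ell(w_k-w_{k+q+\ell}).
\]
For $s\ge k$ we have $w_k-v_{s+1,j}\ge(1-\theta)(w_k-v_{s,j})$. Hence
\[
w_k-v_{s,j}\le\ell(1-\theta)^{-q}(w_k-w_{k+q+\ell})\qquad\forall\,k\le s<k+q.
\]
Summing over $s$ and using $\sum_sv_{s,j}\le\delta^\pm(k,k+q)$, we obtain
\[
qw_k\le\delta^\pm(k,k+q)+q\ell(1-\theta)^{-q}(w_k-w_{k+q+\ell}).
\]
Now sum over $k<K$. Theorem \ref{core} bounds the first terms on the right, and $\sum_k(w_k-w_{k+q+\ell})\le(q+\ell)w_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{radius}]
Rescale $F$ so that $r=1$. The range of $B-I$ is $a^\perp$, so we can choose $y^0=\alpha\otimes x^0$ such that $L(y^1/y^0)$ is a multiple of $c$. Let $\varphi(s,t)=\ps{a}{L(y^t/y^s)}$. This is a convex combination of the numbers $L_i(y^t/y^s)/c_i$. With Lemma \ref{growth}, we get $0\le\varphi(s,t)\le\delta(s,t)$ for $s\le t$, and $\delta(0,1)=\varphi(0,1)\le\Delta_K$.

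Let $D=\max_{t\le K}\delta(0,t)$. By \eqref{doeblin},
\[
\delta(0,t+\ell)\le\ell\,\delta(0,1)+\delta(\ell,t+\ell)\le\ell\Delta_K+\Big(1-\frac1\ell\Big)\delta(0,t)+\frac{\varphi(0,t)}\ell .
\]
Also $\delta(0,t)\le\ell\Delta_K$ for $t\le\ell$. Hence $D\le\ell\Delta_K+(1-1/\ell)D+\Delta_K/\ell$, that is, $D\le(\ell^2+1)\Delta_K$.

Lemma \ref{orbit} now gives $\sum_{k<K}\varphi(k,k+h)\le C\Delta_K$. This proves both upper bounds, because $\varphi(k,k+1)=\ln\au_k$ and, for $\theta=1$, $\varphi(k,k+q)=\ln\cwu(F^q,x^k)$. The lower bound in \eqref{main} follows from $\varphi(0,t)\le\sum_{k<t}\varphi(k,k+1)$. The terms of both sums are nonnegative and nonincreasing, so the remaining claims follow from the bounds on $\Delta_K$ in Lemma \ref{growth}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{orth}]
We prove (1). Write $G(x^k)=\beta^k\otimes x^{k+1}$ and $\xi^k=L(x^{k+1}/x^k)\ge0$. Then $\ps{a}{\xi^k}=\ln\au_k-\ps{a}{\ln\beta^k}$, and Lemma \ref{growth} gives
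\[
K\ln r\le\ps{a}{L(G^K(x^0)/x^0)}=\sum_{k<K}\ps{a}{\ln\beta^k}+\ps{a}{L(x^K/x^0)}.
\]
The last term is bounded above, so \eqref{main} yields $\sum_{k<K}\ps a{\xi^k}=O(1+\Delta_K)$. The first claim follows from
\[
\|x_i^{k+1}-x_i^k\|_1=2\big\|[x_i^{k+1}-x_i^k]_+\big\|_1\le2\big(1-e^{-\xi_i^k}\big)\le2\xi_i^k.
\]
Suppose that $\Delta_K$ is bounded. The sequence $\ln(\au_k/r)$ is nonincreasing and summable, hence $o(1/k)$. Moreover, $x^k\to v$ and $\xi^k\to0$. By continuity, $\beta^k\to\beta$ with $G(v)=\beta\otimes v$ and $\prod_i\beta_i^{a_i}=r$. On the support of $v_1$, this gives $F_1(v)=\beta_1^{1/\theta}v_1$. The same holds off the support, because $F_1(x^k)\le(\beta_1^ke^{\xi_1^k})^{1/\theta}x_1^k$. Thus we may take $\lambda=(\beta_1^{1/\theta},\beta_2,\ldots,\beta_d)$.

We prove (2). The functions $t\mapsto t^{A_{ij}}$ are semialgebraic, so $A$ is rational, and hence so is $b$. By the Tarski-Seidenberg theorem, the finite function
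\[
g(K)=\inf\Big\{\sum_{i,j}\big(y_{i,j}+y_{i,j}^{-1}\big):y\in\K_{++},\ \cwu(F,y)\le(1+1/K)\,r\Big\}
\]
of the real variable $K\ge1$ is semialgebraic. It therefore grows at most polynomially \cite[Section 2.6]{BCR}. So there is $y$ with $\mu_a(x^0,y)=O(\ln K)$ and $K\ln(\cwu(F,y)/r)\le1$. Lemma \ref{growth} and Theorem \ref{radius} complete the proof.
\end{proof}

\section{Positive eigenvectors and the optimal period}\label{sec:pos}
When a positive eigenvector exists, Lemma \ref{orbit} applies with both signs. This gives an existence criterion and convergence of the iterates, although no compactness is assumed. Let
\[
p=\operatorname{lcm}\Big\{1,2,\ldots,\binom n{\lfloor n/2\rfloor}\Big\}.
\]

\begin{thm}\label{positive}
Let $F$ satisfy Assumption \ref{ass} and let $x^0\in\Sp$. There is a constant $C$, depending only on $n$, $A$ and $\theta$, such that the following hold.
\begin{enumerate}
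\item[(1)] Let $\theta<1$. Then $F$ has a positive eigenvector if and only if $\sum_k\ln(\au_k/\al_k)<\infty$. In that case $x^k$ converges to a positive eigenvector, $\au_k-\al_k=o(1/k)$, and every positive eigenvector $u$ satisfies
\[
\sum_{k=0}^\infty\mu_b(x^{k+1},x^k)\le\sum_{k=0}^\infty\ln\frac{\au_k}{\al_k}\le C\,\mu_b(x^0,u).
\]
\item[(2)] Let $\theta=1$, let $A$ be primitive, and let $u$ be a positive eigenvector of $F$. Then
\begin{equation}\label{period}
\sum_{k=0}^\infty\mu_b(x^{k+p},x^k)\le C\,\mu_b(x^0,u).
\end{equation}
In particular, each sequence $(x^{kp+j})_k$ converges to a positive eigenvector of $F^p$.
\end{enumerate}
\end{thm}

By (2), the undamped iterates converge to $u\in\Sp$ from every starting point exactly when $u$ is the only eigenvector of $F^p$ in $\Sp$. In the orthant case, if $DF(u)$ is primitive, then so is $DF^p(u)$. Theorem 6.2 \cite{GTH}, which gives uniqueness when the Jacobian at a positive eigenvector is irreducible, then applies to $F^p$. In this way one recovers the convergence statement of Theorem 7.1 \cite{GTH} for $\rho(A)=1$.

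For a $2\times n_2\times n_3$ tensor with a positive $\ell^3$-singular vector, as in Example \ref{tensor}, the estimate \eqref{period} holds with $p=2$ and an absolute constant. The next example shows that $p$ is optimal for every primitive $A$ and every product of orthants with $n=\min_in_i$. It adapts the antichain construction known for $d=1$, see \cite{LS,LN}.

\begin{ex}
Let $2\le n\le n_i$ for all $i$, and let $1\le m\le\binom n{\lfloor n/2\rfloor}$. Choose distinct subsets $I_k\subset\{1,\ldots,n\}$ of size $\lfloor n/2\rfloor$, indexed by $k$ modulo $m$. Put $v^k_{i,j}=e^{c_i}$ if $j\in I_k$, and $v^k_{i,j}=e^{-c_i}$ otherwise. Define, with entrywise minima,
\[
F(x)=\min\Big\{e^{AL(x/\one)}\otimes\one,\ \min_k\,e^{AL(x/v^k)}\otimes v^{k+1}\Big\}.
\]
This mapping satisfies Assumption \ref{ass} and extends continuously to the boundary. We have $L(v^k/\one)=L(\one/v^k)=c$, and $L(v^j/v^k)=2c$ for $j\ne k$. Hence $F(\one)=\one$ and $F(v^k)=v^{k+1}$, and the normalized orbit of $v^0$ has period exactly $m$. So any step size for which the series in \eqref{period} always converges is divisible by every such $m$, and thus by $p$.
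\end{ex}

\begin{rmq}
The irreducibility of $A$ cannot be omitted from Theorem \ref{positive}. Let $d=2$ and $F(x)=(x_1,Qx_2)$, where $Q$ rotates the Lorentz cone in $\R^3$ about its axis by an irrational multiple of $\pi$. Then $A=I$ and $F$ has a positive eigenvector. However, if $x_2^0$ is off the axis, then for each $h\ge1$ the distance $\mu_b(x^{k+h},x^k)$ is positive and independent of $k$.
\end{rmq}

\subsection{Analysis of the iterates}
We use the following theorem of Lemmens and Scheutzow \cite{LS}. If $T\colon\R^n\to\R^n$ is order-preserving and $T(z+t\one)=T(z)+t\one$ for all $z\in\R^n$ and $t\in\R$, then every periodic point of $T$ has minimal period at most $\binom n{\lfloor n/2\rfloor}$. The next lemma is a stable form of it. Note that $p\le q$.

\begin{lem}\label{stable}
There is $C_3=C_3(n)$ such that, for all $z_0,\ldots,z_q\in\R^n$ and with $\zeta(s,t)=\max_j(z_t-z_s)_j$,
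\[
\|z_p-z_0\|_\infty\le C_3\Big(\|z_q-z_0\|_\infty+\sum_{0\le s,t<q}\big[\zeta(s+1,t+1)-\zeta(s,t)\big]_+\Big).
\]
\end{lem}
\begin{proof}
Suppose first that the expression in parentheses vanishes. The mapping
\[
T(z)=\min_{0\le s<q}\Big(z_{s+1}+\max_j(z-z_s)_j\,\one\Big)
\]
satisfies the hypotheses of the theorem just quoted, and $T(z_t)=z_{t+1}$ for $t<q$. As $z_q=z_0$, the point $z_0$ is periodic. Its period divides $p$, so $z_p=z_0$.

Now cover $(\R^n)^{q+1}$ by finitely many polyhedral cones on which both $\|z_p-z_0\|_\infty$ and the expression in parentheses are linear. Each cone has finitely many generators. By the first part, the inequality holds at all these generators if $C_3$ is large enough, and it then holds everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
Let $u$ be a positive eigenvector. Rescale $F$ so that $F(u)=u$, and choose $y^0=\alpha\otimes x^0$ with $L(u/y^0)=0$. Then $L(y^0/u)\ge0$ and
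\[
R:=\max_i\frac{L_i(y^0/u)}{c_i}\le\frac{\mu_b(x^0,u)}{\min_ib_ic_i}.
\]
By \eqref{basic}, $L(u/y^t)\le0$ and $L(y^t/u)\le Rc$ for all $t$. Hence the function \eqref{orbitdist} satisfies $\delta(s,t)\le R$ and $\delta(s,t)\ge-\delta(t,s)\ge-R$ for all $s,t$. Since
\[
-R\le\delta^\pm(s,s+mh)\le m\,\delta^\pm(s,s+h)\qquad\forall m\ge1,\ h\ge0,
\]
both $\delta^+$ and $\delta^-$ are nonnegative, and Lemma \ref{orbit} applies to both. Note also that
\begin{equation}\label{hilb}
\mu_b(x^s,x^t)\le\mu_a(x^s,x^t)\le\delta(s,t)+\delta(t,s).
\end{equation}

We prove (1). By \eqref{cwG}, $\ln(\au_k/\al_k)=\mu_b(F(x^k),x^k)=\mu_a(x^{k+1},x^k)$. So Lemma \ref{orbit} and \eqref{hilb} give the stated inequalities. Conversely, suppose only that $\sum_k\ln(\au_k/\al_k)<\infty$. Then $x^k$ is a Cauchy sequence in $(\Sp,\mu_b)$, and its limit $v$ satisfies $\mu_b(F(v),v)=0$ because $F$ is nonexpansive for $\mu_b$. Thus $v$ is a positive eigenvector. The terms $\ln(\au_k/\al_k)$ are nonincreasing and summable, hence $o(1/k)$.

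We prove (2). Let $z_t=c_1^{-1}\ln y_1^t$, so that $\zeta(s,t)=L_1(y^t/y^s)/c_1\le\delta(s,t)$ for all $s,t$. Lemma \ref{orbit} gives
\[
\sum_{k\ge0}\|z_{k+q}-z_k\|_\infty\le\sum_{k\ge0}\big(\delta(k,k+q)+\delta(k+q,k)\big)\le C'R,
\]
with $C'=C'(n,A)$. For fixed $s,t$, summing \eqref{doeblin} over all shifts gives
\begin{equation}\label{defect}
\sum_{k\ge0}\big(\delta(k+s,k+t)-\zeta(k+s,k+t)\big)\le\ell^2R.
\end{equation}
Moreover, $[\zeta(s+1,t+1)-\zeta(s,t)]_+\le\delta(s,t)-\zeta(s,t)$. Applying Lemma \ref{stable} to $z_k,\ldots,z_{k+q}$ and summing over $k$, we obtain
\[
\sum_{k\ge0}\|z_{k+p}-z_k\|_\infty\le C_3(C'+q^2\ell^2)R.
\]
By \eqref{defect} with $(s,t)=(0,p)$ and $(s,t)=(p,0)$, it follows that
\[
\sum_{k\ge0}\big(\delta(k,k+p)+\delta(k+p,k)\big)\le2\big(C_3(C'+q^2\ell^2)+\ell^2\big)R.
\]
Together with \eqref{hilb}, this proves \eqref{period}. Each sequence $(x^{kp+j})_k$ is therefore Cauchy, and its limit $v\in\Sp$ satisfies $\mu_b(F^p(v),v)=0$.
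\end{proof}

\end{document}
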